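\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{stmaryrd}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ve}{\varnothing}
\newcommand{\sub}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\bx}[1]{\llbracket #1\rrbracket}
\newcommand{\dia}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\Row}{\Diamond^{\mathrm{r}}}
\newcommand{\Col}{\Diamond^{\mathrm{c}}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}
\title{Reasoning about Dependence and Preference in Almost All Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dependence and Preference in Almost All Games}
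\institute{}
\maketitle

\begin{abstract}
This paper asks how likely a formula of the logic of preference and functional
dependence (LPFD) is to be valid in a uniformly random model, when the number
$n\geq 2$ of players is fixed and the number of actions grows.
If preferences are arbitrary preorders and there are no nullary predicates, the
probability tends to $0$ or $1$, and it is decidable which.
If preferences are total preorders, or linear orders, it need not converge.
The possible pairs of lower and upper limits are then exactly those of the
computable sequences of rationals in $[0,1]$, and validity in almost all models
is $\Pi^0_3$-complete.
The formulas that show this contain neither predicates nor nominals.
They use nested Pareto frontiers to simulate full second-order logic on a small
part of a random game.
\end{abstract}

\section{Introduction}

Nash equilibrium and Pareto optimality have long been studied in games drawn at
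random. If $n\geq2$ players rank the strategy profiles independently and
uniformly, the probability that a pure equilibrium exists tends to $1-1/e$ as the
number of actions grows \cite{ggn,dresher}. The Pareto optimality of such
equilibria is studied in \cite{cohen}. Results of this kind treat one property at
a time. The logic of preference and functional dependence (LPFD) of Chen, Shi and
Wang \cite{csw}, which extends the logic of functional dependence \cite{lfd},
offers a language in which to treat many at once. Its modal operator keeps the
actions of some players fixed while asking for an improvement for others, and
this suffices to express both concepts. It is therefore natural to ask:
\begin{quote}
Does every formula of LPFD have a limiting probability in large games, and which
limits occur?
\end{quote}
We know of no earlier treatment of this question.

There are reasons to expect a simple answer. LPFD has a decidable satisfiability
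problem \cite{csw}. It cannot bind a profile to a variable, and its preference
modalities have no converses. Moreover, the familiar modal logics obey zero--one
laws for validity in models \cite{hk,verbrugge}. For the general models of
\cite{csw}, in which preferences are arbitrary preorders, the expectation is
correct. Without nullary predicates, every formula has limiting probability $0$ or
$1$, and the limit is computable from the formula (Theorem~\ref{thm:zeroone}).

Our main work concerns total preferences, which are usual in game theory and are
required in the cooperative models of \cite{csw}. For every fixed $n\geq2$, and
both for total preorders and for linear orders, we prove the following.
\begin{itemize}
\item The pairs of lower and upper limits of the probabilities of formulas are
exactly the pairs of lower and upper limits of computable sequences of rationals
in $[0,1]$ (Theorem~\ref{thm:limits}). In particular, some probabilities oscillate
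between $0$ and $1$, and some converge to noncomputable numbers.
\item Deciding whether the probability of a formula tends to $1$ is
$\Pi^0_3$-complete, and so is deciding whether it converges
(Theorem~\ref{thm:complexity}). Hence the formulas valid in almost all games have
no recursive axiomatization.
\end{itemize}
The upper bounds use only the decidability of model checking in finite games. So
no extension of LPFD with decidable model checking realizes further pairs of
limits or has a harder almost sure theory.

Both results come from a translation of second-order logic into LPFD that is
correct in almost all games (Theorem~\ref{thm:transfer}). For first-order logic,
nonconvergence over two random linear orders is known \cite{foywoods,spencer}. The
difficulty in LPFD is that a formula sees one profile at a time. We overcome it by
letting the game itself store the variables. Iterated Pareto frontiers define a
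very small set of columns of the payoff matrix. Some rows happen to repeat a fixed
row almost exactly on these columns, and their small errors spell out arbitrary
colourings. Such a row can represent an assignment to any fixed number of
variables, and a move along a column can change one variable while preserving the
others.

\subsubsection{The structure of the paper}
Section~\ref{sec:background} recalls LPFD, defines the probabilities and states
the zero--one law. Section~\ref{sec:translation} constructs the translation.
Section~\ref{sec:limits} derives the main results and carries them over to the
cooperative version of a random game. It can be read after the statement of
Theorem~\ref{thm:transfer}. Section~\ref{sec:related} compares the results with
earlier work. Two proofs that adapt standard methods are given in the appendix.

\subsubsection{Notations}
The set of players is $N=\set{1,\dots,n}$, with $n\geq2$ fixed. We write
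$[m]=\set{1,\dots,m}$, $M=m^n$ and $L=\log m$. Logarithms are natural unless a base
is shown, and $\log^{(j)}$ is the $j$-fold iterated logarithm. An event holds
\emph{with high probability} (w.h.p.) if its probability tends to $1$ as
$m\to\infty$. A \emph{factor} of a word is a block of consecutive letters.

\section{LPFD for Random Games}\label{sec:background}

We first recall the definitions of \cite{csw} and then put a probability measure
on the models.

\subsection{Syntax and Semantics}

\begin{definition}[Syntax]
The formulas of \textnormal{LPFD} are generated by
\[
\phi::=\top\mid P\bar x\mid D_Xy\mid\neg\phi\mid\phi\wedge\phi\mid\bx{X,Y,Z}\phi,
\]
where $P$ is a predicate, $\bar x$ is a tuple of players of the appropriate length,
$y\in N$ and $X,Y,Z\sub N$. We write $\dia{X,Y,Z}\phi$ for
$\neg\bx{X,Y,Z}\neg\phi$. A formula is \emph{pure} if its only atom is $\top$.
\end{definition}

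\begin{definition}[PD-models]
A \emph{PD-model} $\G=(O,I,A,\preceq)$ consists of a set $O$ of actions, an
interpretation $I$ of the predicates as relations on $O$, a nonempty set
$A\sub O^N$ of profiles, and a preorder $\preceq_i$ on $A$ for each $i\in N$, with
strict part $\prec_i$. The model is \emph{full} if $A=O^N$.
\end{definition}

Write $a=_Xb$ if $a$ and $b$ agree on $X$. The atom $P\bar x$ holds at $a\in A$ if
$a(\bar x)\in I(P)$, and $D_Xy$ holds at $a$ if $b(y)=a(y)$ for all $b\in A$ with
$a=_Xb$. The formula $\bx{X,Y,Z}\phi$ holds at $a$ if $\phi$ holds at all $b\in A$
such that
\[
a=_Xb,\qquad a\preceq_yb\ \text{ for all }y\in Y,\qquad
a\prec_zb\ \text{ for all }z\in Z.
\]
A formula is \emph{valid in} $\G$ if it holds at every $a\in A$. Weak Pareto
optimality for a coalition $X$, given the actions of the others, is expressed by
$\f{wPa}\,X:=\bx{N\sm X,\ve,X}\bot$. Nash equilibrium is expressed by
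$\f{Na}\,N:=\bigwedge_{i\in N}\f{wPa}\,\set{i}$.

\subsection{Asymptotic Probabilities}

We consider three classes of PD-models. In $\pre$ the preferences are arbitrary
preorders, in $\tot$ they are total preorders, and in $\lin$ they are linear
orders.

\begin{definition}
For $\kappa\in\set{\pre,\tot,\lin}$, consider the models of class $\kappa$ with
$O=[m]$ that interpret just the predicates of $\phi$. Let $\mu^\kappa_m(\phi)$ be
the fraction of them in which $\phi$ is valid.
\end{definition}

\begin{lemma}\label{lem:full}
In each of the three classes, the fraction of models with $O=[m]$ that are not
full is at most $2/M$.
\end{lemma}
\begin{proof}
Let $g(s)$ be the number of admissible preference relations on $s$ profiles.
Putting one profile strictly above all the others shows that
$g(s)\geq s\,g(s-1)$. So the number of models that omit exactly $j\geq1$ profiles,
divided by the number of full models, is at most
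\[
\binom Mj\Bigl(\frac{(M-j)!}{M!}\Bigr)^{n}
=\frac1{j!}\Bigl(\frac{(M-j)!}{M!}\Bigr)^{n-1}\leq\frac1{j!\,M}.
\]
Now sum over $j$. \qed
\end{proof}

We may therefore compute limits in a uniformly random full model. For $\lin$ this
is the usual random game.

\begin{theorem}\label{thm:zeroone}
If $\phi$ contains no nullary predicate, then $\mu^\pre_m(\phi)$ tends to $0$ or to
$1$, and it is decidable from $\phi$ which is the case.
\end{theorem}

The proof, given in the appendix, uses the fact that almost all preorders are
partial orders with three levels. The three classes need not give the same limits.

\begin{example}
The formula $\dia{\ve,\ve,\ve}\f{Na}\,N$ says that a pure Nash equilibrium exists.
Its limit in $\pre$ is $1$, since w.h.p.\ some profile lies in the top level of
every player. Its limit in $\lin$ is $1-1/e$ \cite{ggn,dresher}.
\end{example}

\section{Second-Order Logic in LPFD}\label{sec:translation}

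Throughout this section, $\G$ is a uniformly random full model of class $\tot$ or
$\lin$ with $O=[m]$. We define three nested sets $S\sub B\sub U$ of actions of
player~2. Elements of $U$ will code tuples over $B$, which gives first-order logic
on $B$. Intervals of $B$ will code relations on $S$, which gives second-order logic
on $S$. Only the preferences of players 1 and 2 are used.

\subsection{Random Utilities}

It is convenient to generate preferences from independent utilities. Call a
distribution \emph{fine} if it is uniform on $[0,1]$, or uniform on a grid
$\set{1/K,2/K,\dots,1}$ with $K\geq m^2/4$. In the second case we regard a sample
as the rounding $\lceil Kx\rceil/K$ of a uniform $x\in[0,1]$. Under a fine
distribution, the probability of a subinterval of $[0,1]$ differs from its length
by at most $4/m^2$.

Let $H$ be the set of profiles that are best for player 1.

\begin{lemma}\label{lem:anchor}
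The model $\G$ can be generated in two stages, the first of which determines $H$
and the preference of player 2 on $H$, so that w.h.p.\ the outcome of the first
stage has the following properties.
\begin{enumerate}[(1)]
\item $|H|\leq\log M$, and player 2 has a unique best profile in $H$.
\item Given this outcome, the preferences of players $i=1,2$ outside $H$ are
represented by mutually independent utilities $u_i(a)$, with a fine distribution
that does not depend on $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\lin$, the first stage chooses the best profile of player 1, and the claim is
immediate.

For $\tot$ we use an ordered version of Stam's urn model \cite{stam}. Let $g(M)$ be
the number of total preorders on $A$. Independently for each player, choose an
integer $K\geq1$ with probability $K^M2^{-K-1}/g(M)$, and then choose independent
uniform utilities in $\set{1/K,\dots,1}$. A total preorder with $b$ indifference
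classes is induced by $\binom Kb$ of the $K^M$ utility functions, and
$\sum_K\binom Kb2^{-K-1}=1$. Hence the stated probabilities sum to $1$ and the
resulting preorder is uniform.

The function $K^M2^{-K}$ increases on $[0,M]$. Comparing with the term $K=M$ gives
$\Pr(K\leq M/2)\leq M2^{-M/2}$. So assume that $K>M/2$ for both players, and let
$j=\lceil\log M\rceil$. The probability that player 1 gives the same utility to
some $j$ profiles is at most $K\binom MjK^{-j}\leq M2^j/j!=o(1)$. Thus w.h.p.\
$|H|\leq\log M$, and then player 2 has a tie in $H$ with probability
$O((\log M)^2/M)$. Also, w.h.p.\ the utility of player 1 on $H$ exceeds $3/4$.

The first stage reveals the two grid sizes, the set $H$, and both players'
utilities on $H$. Given these, the remaining utilities are independent. Those of
player 2 are fine. Those of player 1 are uniform on the grid points below her
maximum. There are at least $3K/4-1\geq m^2/4$ such points for large $m$, so
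rescaling makes this distribution fine. \qed
\end{proof}

The \emph{frontier} of a family of points in the plane consists of the points that
no other point strictly exceeds in both coordinates.

\begin{lemma}\label{lem:frontier}
Take $s\leq m$ independent, identically distributed points whose two coordinates
are independent and fine. With probability tending to $1$ as $s\to\infty$,
uniformly in $m$ and in the distributions, the frontier has $(1+o(1))\log s$
points, and none of them is tied with another point in either coordinate.
\end{lemma}
\begin{proof}
Consider first the points before rounding, listed by decreasing first coordinate.
The frontier consists of the records of the second coordinate. Its size is
therefore a sum of independent Bernoulli variables with means $1,1/2,\dots,1/s$. It
has mean $h_s=\sum_{j\leq s}1/j$ and variance at most $h_s$, so Chebyshev's
inequality gives the estimate.

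Fix two points $a,b$ and a coordinate. The probability that $b$ is on the frontier
of the points other than $a$ is $h_{s-1}/(s-1)$. Given those points, rounding ties
$a$ with $b$ in that coordinate with probability at most $4/m^2$. So the
probability that some frontier point acquires a tie is at most
$8sh_{s-1}/m^2\leq8h_s/s$. If none does, rounding leaves the frontier unchanged,
because every point off the frontier is strictly dominated by a point on it. \qed
\end{proof}

\subsection{Small Sets from Pareto Frontiers}\label{sec:small}

Fix an outcome of the first stage with the properties in Lemma~\ref{lem:anchor}.
The profile in $H$ that is best for player 2 is the \emph{anchor}. The set $H$ and
the anchor are defined by
\[
\f{top}:=\bx{\ve,\ve,\set1}\bot,\qquad
\f{anc}:=\f{top}\wedge\bx{\ve,\ve,\set2}\neg\f{top}.
\]
Let $J=N\sm\set{1,2}$. The profiles that agree with the anchor on $J$ form an
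$m\times m$ matrix. We write them as \emph{cells} $(r,c)$, where the row $r$ is the
action of player 1 and the column $c$ is the action of player 2. For
$Z\sub\set{1,2}$, the operators
\[
\Row_Z\phi:=\dia{J\cup\set1,\ve,Z}\phi,\qquad
\Col_Z\phi:=\dia{J\cup\set2,\ve,Z}\phi
\]
move along a row and along a column, respectively, to a cell that all players in
$Z$ strictly prefer. We abbreviate the subscripts to $1$, $2$ and $12$, and omit
$\ve$. A formula \emph{defines} a set of rows or columns if, within the matrix, it
holds exactly at their cells.

Regard each cell outside $H$ as the point given by its two utilities. Take the
frontier of the cells of the anchor's column that are not in $H$. By
Lemma~\ref{lem:frontier}, w.h.p.\ it has $(1+o(1))L$ cells and contains no ties.
Let $o_1,\dots,o_7$ be the rows of its seven best cells for player 1, in decreasing
order, and let $F$ be the set of rows of its remaining cells. All other rows are
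\emph{ordinary}. Put
\begin{gather*}
\f{ac}:=\neg\f{top}\wedge\Col\f{anc},\qquad
\f f_1:=\f{ac}\wedge\neg\Col_{12}\f{ac},\qquad
\f f_{j+1}:=\f f_1\wedge\Col_1\f f_j,\\
\f o_j:=\Row(\f f_j\wedge\neg\f f_{j+1}),\qquad
\f F:=\Row\f f_8,\qquad
\f{ord}:=\neg\Row\f f_1.
\end{gather*}
The formula $\f f_j$ holds at the cells of this frontier that have at least $j-1$
of its cells above them for player 1. Hence $\f o_j$, $\f F$ and $\f{ord}$ define
$\set{o_j}$, $F$ and the set of ordinary rows.

Let $Q_0$ be the set of columns that contain no cell of $H$. For $1\leq j\leq6$,
let $Q_j$ be the set of columns of the frontier of $\set{(o_j,c):c\in Q_{j-1}}$.
These sets are defined by
\[
\f Q_0:=\neg\Col\f{top},\qquad
\f Q_j:=\Col(\f o_j\wedge\f Q_{j-1}\wedge\neg\Row_{12}\f Q_{j-1}).
\]
The anchor's column is not in $Q_0$. So after it has been revealed, the utilities
in the columns of $Q_0$ are still independent and fine. We reveal them in this
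order: the rows $o_1,\dots,o_7$ one by one, then the rows in $F$, and finally the
ordinary rows. Since $|Q_0|\geq m-\log M$, six applications of
Lemma~\ref{lem:frontier} show that w.h.p.
\begin{equation}\label{eq:sizes}
|Q_j|=(1+o(1))\log^{(j)}m\qquad(1\leq j\leq6).
\end{equation}

\begin{definition}[Tags]
Let $U=Q_2$, $B=Q_4$ and $S=Q_6$, with defining formulas $\f U$, $\f B$ and $\f S$.
The \emph{tag} of $c\in U$ is the pair of numbers $\tau_i(c)=u_i(o_7,c)$, $i=1,2$.
We write $c<_ic'$ if $\tau_i(c)<\tau_i(c')$.
\end{definition}

The tags are revealed after $U$, $B$ and $S$ have been determined. Rounding creates
a tie among them with probability $O(|U|^2/m^2)$. Hence, given the three sets,
$<_1$ and $<_2$ coincide w.h.p.\ with the two independent uniform linear orders
induced by the tags before rounding.

\begin{definition}[Richness]
Let $Y\sub X\sub U$. For $x\in X\sm Y$, let $\lambda_Y(x)$ be the $<_2$-greatest
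$y\in Y$ with $y<_2x$, or a new symbol $\#$ if there is none. Listing the letters
$\lambda_Y(x)$ in the $<_1$-order of $x\in X\sm Y$ gives a word $W(X,Y)$. The set
$X$ is \emph{$d$-rich over} $Y$ if every word over $Y\cup\set\#$ of length at most
$|Y|^d$ is a factor of $W(X,Y)$.
\end{definition}

\begin{lemma}\label{lem:rich}
For each fixed $d\geq1$, w.h.p.\ $U$ is $d$-rich over $B$ and $B$ is $d$-rich over
$S$.
\end{lemma}
\begin{proof}
Let $(X,Y)$ be either pair, and put $s=|Y|$ and $\ell=s^d$. By \eqref{eq:sizes} we
may assume that $s\to\infty$ and $|X|\geq\exp(\exp(s/2))$. We may also use the tags
before rounding. Except with probability $O(1/s)$, the numbers $0$, $1$ and
$\tau_2(y)$ for $y\in Y$ are pairwise at least $s^{-3}$ apart. Condition on these
numbers and on all first coordinates. The letters of $W(X,Y)$ are then independent,
and each takes each of its $s+1$ values with probability at least $s^{-3}$. Cut the
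word into disjoint blocks of length $\ell$. The probability that some word of
length $\ell$ equals none of the blocks is at most
\[
(s+1)^\ell\exp\Bigl(-\Bigl\lfloor\frac{|X|-s}{\ell}\Bigr\rfloor s^{-3\ell}\Bigr).
\]
This tends to $0$, because $\ell\log s$ is polynomial in $s$ whereas
$\log|X|\geq e^{s/2}$. \qed
\end{proof}

\subsection{Copies of the Tag Row}

Next we find rows that order $U$ as $o_7$ does and carry additional information.
The rows in $F$ serve as a ruler, which measures how far a cell lies below the tag
of its column. Fix a number $q\geq1$ of colours.

\begin{definition}[Colours and Copies]
Let $r$ be an ordinary row and $c\in U$. For $i=1,2$, put
\[
d_i(r,c)=|\set{f\in F:u_i(r,c)<u_i(f,c)<\tau_i(c)}|.
\]
The cell $(r,c)$ has \emph{colour} $j\in\set{0,\dots,q-1}$ if $u_i(r,c)<\tau_i(c)$
for both $i$, $d_1(r,c)=j$ and $d_2(r,c)=0$. The row $r$ is a \emph{copy} if
$(r,c)$ has a colour for every $c\in U$.
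\end{definition}

The corresponding formulas are
\begin{gather*}
\f b_{i,0}:=\Col_i\f o_7,\qquad \f b_{i,j+1}:=\Col_i(\f F\wedge\f b_{i,j}),\\
\f{colour}_j:=\f U\wedge\f b_{1,j}\wedge\neg\f b_{1,j+1}\wedge
\f b_{2,0}\wedge\neg\f b_{2,1},\\
\f{copy}:=\f{ord}\wedge\neg\Row\Bigl(\f U\wedge\bigwedge_{j<q}\neg\f{colour}_j\Bigr).
\end{gather*}

\begin{lemma}\label{lem:copies}
For each fixed $q$, the following hold w.h.p.
\begin{enumerate}[(1)]
\item In ordinary rows, $\f{colour}_j$ holds exactly at the cells of colour $j$.
The formula $\f{copy}$ defines the set of copies.
\item The orders $<_1,<_2$ are linear on $U$. For every copy $r$, all $c,c'\in U$
and $i=1,2$, we have $u_i(r,c)<u_i(r,c')$ if and only if $c<_ic'$.
\item Every map $U\to\set{0,\dots,q-1}$ is the colouring of some copy.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $|U|\leq2\log L$ and $L/2\leq|F|\leq2L$. Put $\delta=L^{-1/2}$.
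We claim that w.h.p.\ the following hold for $i=1,2$.
\begin{enumerate}[(a)]
\item The numbers $0$ and $\tau_i(c)$ for $c\in U$ are pairwise more than $\delta$
apart.
\item For each $c\in U$, at least $q$ rows $f\in F$ satisfy
$\tau_i(c)-\delta<u_i(f,c)<\tau_i(c)$.
\item For each $c\in U$, the numbers $u_i(f,c)$ for $f\in F\cup\set{o_7}$ are
pairwise at least $L^{-3}$ apart.
\end{enumerate}
By union bounds, (a) fails with probability $O(|U|^2\delta)$ and (c) fails with
probability $O(|U|/L)$. Given tags that satisfy (a), each count in (b) is binomial
with mean at least $\sqrt L/3$. By Chebyshev's inequality, (b) then fails with
probability $O(|U|/\sqrt L)$. This proves the claim. Fix utilities in $o_7$ and $F$
that satisfy (a)--(c).

For (1), the ruler values in each column of $U$ are distinct by (c). So for
ordinary $r$ and $c\in U$, the formula $\f b_{i,j}$ holds at $(r,c)$ exactly when
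$u_i(r,c)<\tau_i(c)$ and $d_i(r,c)\geq j$.

For (2), linearity follows from (a). A coloured cell has $d_i(r,c)<q$, so (b) gives
$\tau_i(c)-\delta<u_i(r,c)<\tau_i(c)$. If $r$ is a copy and $c<_ic'$, then by (a)
\[
u_i(r,c)<\tau_i(c)<\tau_i(c')-\delta<u_i(r,c').
\]
The converse follows from linearity.

For (3), fix $c\in U$ and a colour. By (b) and (c), the pairs of utilities that
give this colour include a product of two open subintervals of $[0,1]$, each of
length at least $L^{-3}$. The ordinary rows have not yet been revealed on $U$. Each
of their cells in column $c$ therefore has this colour with probability at least
$(L^{-3}-4/m^2)^2\geq L^{-7}$. Hence each ordinary row has a prescribed colouring
with probability at least $L^{-14\log L}=m^{-o(1)}$, independently of the others.
There are at least $m/2$ ordinary rows, so some colouring is missing with
probability at most $q^{2\log L}\exp(-m^{1-o(1)})=o(1)$. \qed
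\end{proof}

Part (2) covers every copy, including those whose utilities are otherwise atypical.
This is needed because the modal operators range over all of them.

\subsection{Registers and the Truth Lemma}

We now simulate first-order logic with variables $v_1,\dots,v_k$ on the structure
$\mathfrak B=(B,<_1,<_2,S)$. A copy can represent an assignment by marking $k$
columns. However, a move to another row retains only the current column. We
therefore also mark, for each $i$, a column that determines the values of all
variables except $v_i$.

Introduce \emph{markers} $p_j$ and $w_{ij}$ for $i,j\in[k]$. Let $q=2^{k+k^2}$, and
identify the colours with the sets of markers. We use a marker also as a formula,
namely the disjunction of the formulas for the colours that contain it. In this
subsection we assume that the conclusions of Lemmas~\ref{lem:rich}
and~\ref{lem:copies} hold and that $|B|\geq k$.

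\begin{definition}[Registers]
A \emph{register} is a copy in which every marker occurs in exactly one column, and
in which the columns $a_j$ of $p_j$ and $c_{ij}$ of $w_{ij}$ satisfy:
\begin{enumerate}
\item[\textnormal{(R1)}] $a_j\in B$ and $c_{ij}\in U\sm B$;
\item[\textnormal{(R2)}] $c_{i,j+1}$ is the $<_1$-successor of $c_{ij}$ in
$U\sm B$, for $j<k$;
\item[\textnormal{(R3)}] $\lambda_B(c_{ij})=a_j$, for $j\neq i$.
\end{enumerate}
The register \emph{stores} $(a_1,\dots,a_k)$, and $c_{i1}$ is its \emph{$i$-th key}.
\end{definition}

For markers $\alpha,\beta$ and a formula $\psi$ that defines a subset of $U$, put
\begin{align*}
\f{one}(\alpha)&:=\Row\alpha\wedge\neg\Row(\alpha\wedge\Row_1\alpha),\\
\f{next}_e(\alpha,\beta,\psi)&:=
\Row\bigl(\alpha\wedge\Row_e\beta\wedge\neg\Row_e(\psi\wedge\Row_e\beta)\bigr)
\qquad(e=1,2).
\end{align*}
By Lemma~\ref{lem:copies}(2), $\f{one}(\alpha)$ holds in a copy exactly when
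$\alpha$ occurs once. If $\alpha$ and $\beta$ both occur once, then
$\f{next}_e(\alpha,\beta,\psi)$ says that the column of $\alpha$ is $<_e$-below
that of $\beta$, with no $\psi$-column strictly between them. So the registers are
defined by the conjunction $\f{reg}$ of $\f{copy}$, the formulas $\f{one}(\alpha)$
for all markers $\alpha$, and all the formulas
\begin{gather*}
\Row(p_j\wedge\f B),\qquad\Row(w_{ij}\wedge\neg\f B),\\
\f{next}_1(w_{ij},w_{i,j+1},\f U\wedge\neg\f B)\quad(j<k),\qquad
\f{next}_2(p_j,w_{ij},\f B)\quad(j\neq i).
\end{gather*}

\begin{lemma}\label{lem:keys}
Every tuple in $B^k$ is stored by a register. If a register $r$ stores $\bar a$,
then the tuples stored by registers with the same $i$-th key as $r$ are exactly the
tuples in $B^k$ that agree with $\bar a$ outside position $i$.
\end{lemma}
\begin{proof}
Let $\bar b\in B^k$. By richness, $b_1\cdots b_k$ is a factor of $W(U,B)$. For each
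$i$, put $w_{i1},\dots,w_{ik}$ on the columns of an occurrence of this factor, and
put each $p_j$ on $b_j$. By Lemma~\ref{lem:copies}(3), some copy has this
colouring. It is a register storing $\bar b$.

By (R2), the $i$-th key determines $c_{i1},\dots,c_{ik}$. By (R3), it then
determines $a_j$ for all $j\neq i$. This gives one inclusion. For the other, let
$\bar b$ agree with $\bar a$ outside position $i$. Repeat the construction above,
but put $w_{i1},\dots,w_{ik}$ where they are in $r$. Condition (R3) still holds,
since it places no requirement on $c_{ii}$. \qed
\end{proof}

\begin{definition}[Translation]
The translation $\theta\mapsto\theta^*$ of first-order formulas commutes with the
Boolean connectives and satisfies
\begin{align*}
(v_i=v_j)^*&:=\Row(p_i\wedge p_j),\\
(v_i<_ev_j)^*&:=\Row(p_i\wedge\Row_ep_j),\\
(Sv_i)^*&:=\Row(p_i\wedge\f S),\\
(\exists v_i\,\theta)^*&:=
\Row\bigl(w_{i1}\wedge\Col(w_{i1}\wedge\f{reg}\wedge\theta^*)\bigr).
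\end{align*}
\end{definition}

\begin{lemma}[Truth Lemma]\label{lem:truth}
If the register $r$ stores $\bar a$, then for every column $c$,
\[
\G,(r,c)\models\theta^*\quad\text{if and only if}\quad
\mathfrak B\models\theta[\bar a].
\]
\end{lemma}
\begin{proof}
We use induction on $\theta$. The atomic cases follow from the uniqueness of the
markers and Lemma~\ref{lem:copies}(2), and the Boolean cases are immediate. Since
$\G$ is full, every row meets every column. So $(\exists v_i\,\theta)^*$ holds at
$(r,c)$ exactly when $\theta^*$ holds in some register with the same $i$-th key as
$r$. By the induction hypothesis and Lemma~\ref{lem:keys}, this means that
$\mathfrak B\models\theta[\bar b]$ for some $\bar b$ that agrees with $\bar a$
outside position $i$. \qed
\end{proof}

\subsection{The Transfer Theorem}

For a second-order sentence $\theta$ in the vocabulary $\set{<_1,<_2}$, let
$\nu_s(\theta)$ be the probability that $\theta$ holds for two independent uniform
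linear orders on $s$ elements.

\begin{theorem}\label{thm:transfer}
Let $n\geq2$ and $\kappa\in\set{\tot,\lin}$. There are random positive integers
$s_m$ with $s_m/\log^{(6)}m\to1$ in probability, and a computable map
$\theta\mapsto\theta^\sharp$ from second-order sentences in $\set{<_1,<_2}$ to pure
formulas of \textnormal{LPFD}, such that for every $\theta$
\[
\mu^\kappa_m(\theta^\sharp)=\Ex\,\nu_{s_m}(\theta)+o(1).
\]
\end{theorem}
\begin{proof}
Choose $d$ larger than the arities of the relation variables of $\theta$, which we
may take to be positive. W.h.p.\ $|S|\geq d$ and $B$ is $d$-rich over $S$.

For $x,y\in B$ and $1\leq e<d$, let $T^e_{x,y}$ be the set of tuples
$(a_1,\dots,a_e)\in S^e$ for which there are $<_1$-consecutive elements
$z_0,\dots,z_e$ of $B\sm S$ with
\[
x\leq_1z_0,\qquad z_e\leq_1y,\qquad
\lambda_S(z_0)\cdots\lambda_S(z_e)=\#a_1\cdots a_e.
\]
Membership in $T^e_{x,y}$ is first-order definable in $\mathfrak B$ from $x$ and
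$y$. Moreover, every $T\sub S^e$ has this form. For $T=\ve$, take $x=y$. Otherwise
concatenate the words $\#a_1\cdots a_e$ for all $\bar a\in T$. The result has
length at most $(e+1)|S|^e\leq|S|^d$, so it occurs in $W(B,S)$. Take for $x$ and
$y$ the first and last positions of an occurrence.

Now relativize the individual quantifiers of $\theta$ to $S$. Replace each
quantifier over an $e$-ary relation by two quantifiers of the same kind over new
variables $x,y$, and replace its atoms by membership in $T^e_{x,y}$. The result is
a first-order sentence $\theta'$ such that $\mathfrak B\models\theta'$ if and only
if $(S,<_1,<_2)\models\theta$. Let $k$ be the number of variables of $\theta'$, and
put
\[
\theta^\sharp:=\dia{\ve,\ve,\ve}\bigl(\f{anc}\wedge\Col(\f{reg}\wedge(\theta')^*)\bigr).
\]
This formula is pure, and its truth does not depend on the profile of evaluation.
The anchor's column meets every register. By Lemmas~\ref{lem:keys}
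and~\ref{lem:truth}, w.h.p.\ $\theta^\sharp$ is therefore valid in $\G$ if and only
if $(S,<_1,<_2)\models\theta$.

Let $s_m=|S|$, and let $s_m=1$ in the exceptional event that $S$ is undefined or
empty. The estimate for $s_m$ is \eqref{eq:sizes}. As noted in
Section~\ref{sec:small}, given $S$, its two orders coincide w.h.p.\ with
independent uniform linear orders. Together with Lemma~\ref{lem:full}, this gives
the stated equality. \qed
\end{proof}

\section{LPFD over Total Preferences}\label{sec:limits}

In this section we use the transfer theorem to determine the limit behaviour of
LPFD in the classes $\tot$ and $\lin$.

\subsection{The Possible Limits}

Call $(a,b)$ a \emph{limit pair} if $a=\liminf_jx_j$ and $b=\limsup_jx_j$ for some
computable sequence $(x_j)_{j\geq0}$ of rationals in $[0,1]$. We use Fagin's
theorem \cite{fagin74} in its effective form: from a machine with a given
polynomial time bound that recognizes an isomorphism-closed class of finite
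structures, one can compute an existential second-order sentence defining that
class.

\begin{lemma}\label{lem:track}
From a program for a sequence $(x_j)$ of rationals in $[0,1]$, one can compute a
pure formula $\phi$ such that, for $\kappa\in\set{\tot,\lin}$,
\[
\liminf_m\mu^\kappa_m(\phi)=\liminf_jx_j,\qquad
\limsup_m\mu^\kappa_m(\phi)=\limsup_jx_j.
\]
\end{lemma}
\begin{proof}
Let a Turing machine print $x_0,x_1,\dots$ in turn, finishing $x_j$ at step $t_j$,
where $t_0<t_1<\cdots$. For $s\geq8^{t_0}$, let $j(s)$ be the index $j$ with
$8^{t_j}\leq s<8^{t_{j+1}}$. Consider the class of pairs of linear orders on
$s\geq8^{t_0}$ elements in which the $<_1$-least element has $<_2$-rank at most
$x_{j(s)}s$, where ranks run from $1$ to $s$. To find $x_{j(s)}$, or to see that
$s<8^{t_0}$, it suffices to run the machine for $\lfloor\log_8s\rfloor$ steps. So
the class is decidable within an explicit polynomial time bound, and we can compute
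a second-order sentence $\theta$ defining it. For $s\geq8^{t_0}$ we have
$\nu_s(\theta)=\lfloor x_{j(s)}s\rfloor/s$.

Put $\phi=\theta^\sharp$, and set $j(s)=0$ for $s<8^{t_0}$.
Theorem~\ref{thm:transfer} gives
\[
\mu^\kappa_m(\phi)=\Ex\,x_{j(s_m)}+o(1).
\]
Since $j(s_m)\to\infty$ in probability, every accumulation point of
$\mu^\kappa_m(\phi)$ lies between $\liminf_jx_j$ and $\limsup_jx_j$. Conversely,
let $m_j$ be the least $m$ with $\log^{(6)}m\geq2\cdot8^{t_j}$. Then
$s_{m_j}/8^{t_j}\to2$ in probability, so $j(s_{m_j})=j$ with probability tending to
$1$. Hence $\mu^\kappa_{m_j}(\phi)-x_j\to0$, and both bounds are attained. \qed
\end{proof}

\begin{theorem}\label{thm:limits}
Let $n\geq2$ and $\kappa\in\set{\tot,\lin}$. For reals $a$ and $b$, the following
are equivalent:
\begin{enumerate}[(1)]
\item $(a,b)$ is a limit pair;
\item $a=\liminf_m\mu^\kappa_m(\phi)$ and $b=\limsup_m\mu^\kappa_m(\phi)$ for some
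pure formula $\phi$;
\item the same holds for some formula $\phi$ of \textnormal{LPFD}.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:track} shows that (1) implies (2), and (2) implies (3). Finally,
$\mu^\kappa_m(\phi)$ is a rational number that can be computed by listing the
models with $O=[m]$. So (3) implies (1). \qed
\end{proof}

The sequence $0,1,0,1,\dots$ yields a pure formula that is valid in almost all
games along one sequence of sizes and false throughout almost all games along
another. Taking $a=b$ shows that the limits of formulas are exactly the
limit-computable reals in $[0,1]$. These include the real whose binary digits
encode the halting problem.

For linear preferences, the oscillation has to be gradual. The next proposition
adapts a circuit argument of Boppana and Spencer \cite{bs} and is proved in the
appendix.

\begin{proposition}\label{prop:smooth}
For every formula $\phi$, we have $\mu^\lin_{m+1}(\phi)-\mu^\lin_m(\phi)\to0$.
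\end{proposition}

\begin{corollary}
The sets of accumulation points of the sequences $(\mu^\lin_m(\phi))_m$ are exactly
the intervals $[a,b]$ for which $(a,b)$ is a limit pair.
\end{corollary}
\begin{proof}
A bounded sequence whose successive differences tend to $0$ accumulates at every
point between its lower and upper limits. Apply Theorem~\ref{thm:limits}. \qed
\end{proof}

\subsection{Validity in Almost All Games}

\begin{theorem}\label{thm:complexity}
Let $n\geq2$ and $\kappa\in\set{\tot,\lin}$. The sets
\[
\set{\phi:\mu^\kappa_m(\phi)\to1}\qquad\text{and}\qquad
\set{\phi:\mu^\kappa_m(\phi)\text{ converges}}
\]
are $\Pi^0_3$-complete, and remain so when restricted to pure formulas.
\end{theorem}
\begin{proof}
The rational $\mu^\kappa_m(\phi)$ is computable from $m$ and $\phi$. Convergence to
$1$ and the Cauchy condition both have the form $\forall\exists\forall$, so both
sets are in $\Pi^0_3$.

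Let $P$ be a $\Pi^0_3$ set. Since finiteness of a computably enumerable set is
$\Sigma^0_2$-complete, there is a decidable relation $\rho$ such that
\[
e\in P\iff\text{for every $y$, only finitely many $z$ satisfy }\rho(e,y,z).
\]
Let $\langle\cdot,\cdot\rangle$ be a computable pairing bijection. Given $e$, put
$x_{2\langle y,z\rangle}=1-2^{-y}$ if $\rho(e,y,z)$ holds, and let all other terms
be $1$. If $e\in P$, then for each $\varepsilon>0$ only finitely many terms are
below $1-\varepsilon$, so $x_j\to1$. If $e\notin P$, then $1$ and some $1-2^{-y}$
both occur infinitely often, so $(x_j)$ diverges. Lemma~\ref{lem:track} now reduces
$P$ to both sets by means of pure formulas. \qed
\end{proof}

\subsection{Cooperative Games}

In the cooperative models of \cite{csw}, players choose coalitions as well as
strategies. A full model $\G$ with total preferences and $O=[m]$ has a
\emph{cooperative version} $\G^{\mathrm{co}}$, in which every realizable choice
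profile is available. Its profiles correspond to the pairs $(\pi,a)$, where $\pi$
is a partition of $N$ and $a\in[m]^N$. The choice of player $i$ at $(\pi,a)$ is the
restriction of $a$ to the block of $\pi$ containing $i$. Preferences depend only on
$a$ and are those of $\G$. The coalitional prisoners' dilemma of \cite{csw} has
this form.

\begin{corollary}
Let $\G$ be a uniformly random full model of class $\tot$ or $\lin$ with $O=[m]$
and $n\geq2$. For formulas without predicates, consider the probability of validity
in $\G^{\mathrm{co}}$. Its pairs of lower and upper limits are exactly the limit
pairs, and both convergence and convergence to $1$ are $\Pi^0_3$-complete.
\end{corollary}
\begin{proof}
Let $m\geq2$ and $\sigma:=\bigwedge_{i\neq j}\neg D_{\set i}j$. If $i$ and $j$ share
a block, the choice of $i$ determines that of $j$. If all blocks are singletons,
each player can change her choice alone. So $\sigma$ holds exactly at the profiles
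whose blocks are all singletons. With the relations $=_X$ and $\preceq_i$, these
profiles form a structure isomorphic to that of $\G$.

For pure $\phi$, obtain $\phi^\sigma$ by recursively replacing each
$\bx{X,Y,Z}\psi$ with $\bx{X,Y,Z}(\sigma\to\psi^\sigma)$. Then $\phi$ is valid in
$\G$ if and only if $\sigma\to\phi^\sigma$ is valid in $\G^{\mathrm{co}}$. By
Lemma~\ref{lem:full}, this transfers the lower bounds of Theorems~\ref{thm:limits}
and~\ref{thm:complexity}. The upper bounds again follow from the computability of
the probabilities. \qed
\end{proof}

\section{Related Works and Conclusion}\label{sec:related}

\subsection{Related Works}

Two lines of research are closest to this paper: limit laws for modal logics, and
nonconvergence for random ordered structures.

\medskip
\noindent\textbf{Comparison with \cite{hk,verbrugge,lebars} on modal limit laws}\\
Halpern and Kapron \cite{hk} prove zero--one laws for validity in the models of
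$\mathbf K$, $\mathbf T$, $\mathbf{S4}$ and $\mathbf{S5}$, and Verbrugge
\cite{verbrugge} treats provability logic. Theorem~\ref{thm:zeroone} is of the same
kind. Its proof follows Compton's zero--one law for partial orders \cite{compton},
with the orders now placed on tuples of actions. Le Bars \cite{lebars} gives a
modal formula whose probability of validity in frames does not converge. Frame
validity quantifies over valuations and is thus a second-order notion. Our pure
formulas have no valuation to quantify over. The colourings that play this role are
already present among the rows of almost every game.

\medskip
\noindent\textbf{Comparison with \cite{foywoods,spencer,msv} on random orders}\\
First-order logic has no convergence law for two random linear orders, by Foy and
Woods \cite{foywoods}, or for their intersection, by Spencer \cite{spencer}.
M\"uller, Skerman and Verstraaten \cite{msv} extend this to a range of Mallows
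permutations. These results already give nonconvergence for the first-order
language of two players' linear preferences. They do not give it for LPFD, since
their sentences compare several quantified elements at once.

The idea of coding all relations on a small definable set is not ours. It belongs
to the tradition of \cite{chs,ss}, and \cite{msv} codes graphs by intervals of a
permutation, much as we code relations in Theorem~\ref{thm:transfer}. Prescribing
limits through a coded computation goes back at least to Kaufmann and Shelah
\cite{ks}, who obtain every recursive real in $[0,1]$ as a limit in monadic
second-order logic. Demin and Zhukovskii \cite{dz} give a general framework for
transferring first-order limit behaviour between random structures.
Proposition~\ref{prop:smooth} is a very weak zero--one law in the sense of Shelah
\cite{shelah}. The new step here is the construction of copies and registers from
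Pareto frontiers, which makes these methods available to a modal language without
variables over profiles.

\subsection{Conclusion and More Future Work}

For two or more players, the asymptotic behaviour of LPFD depends on whether
preferences are total. Arbitrary preorders give a decidable zero--one law when
there are no nullary predicates. Total preorders and linear orders give every pair
of limits that computability allows. In particular, the known limit theorems for
Nash equilibrium and Pareto optimality do not extend to a convergence law for the
logic that expresses them.

Two questions remain open. First, our formulas compare one player's payoffs across
the other's actions. Is there a convergence law for two-player games if the only
operators are $\bx{X,\ve,\ve}$ and the unilateral improvement operators
$\bx{N\sm\set i,\ve,\set i}$? Second, what happens if a constant fraction of the
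profiles is deleted at random, so that the players' actions constrain one another?
Our proof does not cover this distribution, because the formula $\f{copy}$ cannot
detect a missing cell.

\section*{Appendix}

\subsection*{The Zero--One Law for Arbitrary Preorders}

A \emph{layering} of an $M$-element set $A$ is a pair $(h,E)$, where
$h:A\to\set{1,2,3}$ takes each value at least $M/5$ times and $E$ is a set of pairs
$(a,b)$ with $h(b)=h(a)+1$. It induces the partial order in which $a\prec b$ if
$(a,b)\in E$ or $h(b)=h(a)+2$. We use two known facts. As $M\to\infty$, all but a
vanishing fraction of the preorders on $A$ are partial orders
\cite[Theorem~4.14]{hk}. By the theorem of Kleitman and Rothschild \cite{kr} (see
also \cite{compton}), all but a vanishing fraction of the partial orders are
induced by a layering.

\begin{proof}[of Theorem~\ref{thm:zeroone}]
By Lemma~\ref{lem:full} we may assume that $A=[m]^N$. In almost all layerings,
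every element of level 2 has an $E$-neighbour in each of the other levels. Such a
layering is determined by its order, since levels 1 and 3 are the sets of minimal
and maximal elements. With the two facts above, it follows that a uniform preorder
is at total variation distance $o(1)$ from the order induced by a uniform layering.

So give each player $i$ an independent uniform layering $(h_i,E_i)$, and condition
on the sizes of the levels. We may generate $E_i$ by choosing a uniform relation
$E'_i\sub A\times A$ and keeping the pairs $(a,b)$ with $h_i(b)=h_i(a)+1$. This
gives a relational structure on $[m]$, consisting of the predicates of $\phi$, the
$n$-ary levels of each $h_i$, and the $2n$-ary relations $E'_i$. Validity of $\phi$
is expressed by a first-order sentence about this structure, which is computable
from $\phi$.

Let $\Gamma$ say that the levels of each $h_i$ partition the $n$-tuples, and let it
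contain all extension axioms in the style of \cite{fagin76}. Such an axiom concerns
$k\geq0$ distinct elements and one further element $z$. It prescribes the
predicates, the levels and the relations $E'_i$ on all tuples over these elements
that contain $z$. It asserts that for any $k$ distinct elements, some new $z$ meets
the prescription.

Fix an axiom and $k$ elements, and test the $m-k$ candidates for $z$ in turn. Each
test reveals a bounded number of new facts. Altogether, the levels of only
$O(m)=o(M)$ profiles are revealed. So for large $m$, each newly revealed level takes
each value with conditional probability at least $1/6$. The other facts are
independent fair bits. Each test thus succeeds with conditional probability at
least some constant $\varepsilon>0$, and the axiom fails with probability at most
$m^k(1-\varepsilon)^{m-k}=o(1)$.

Hence every finite part of $\Gamma$ holds w.h.p., and $\Gamma$ is consistent. It
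has no finite models. Since there are no nullary predicates, a back-and-forth
argument shows that any two countable models are isomorphic. So $\Gamma$ is
complete, and $\mu^\pre_m(\phi)$ tends to $1$ or $0$ according as $\Gamma$ proves
or refutes the sentence expressing validity of $\phi$. Searching for a proof or a
refutation decides which. \qed
\end{proof}

\subsection*{Gradual Oscillation for Linear Preferences}

We use Boppana's bound \cite{boppana}. If a Boolean function of $\ell$ bits is
computed by an unbounded fan-in circuit of fixed depth $d$ and size $s$, then its
value changes along $O(2^\ell(\log s)^{d-1})$ edges of the cube $\set{0,1}^\ell$.

\begin{proof}[of Proposition~\ref{prop:smooth}]
Let $\G$ be a uniform full model of class $\lin$ with $2m$ actions. For
$T\sub[2m]$, let $\G_T$ be its restriction to the actions $T$ and the profiles
$T^N$. For fixed nonempty $T$, this is a uniform full model of class $\lin$ on $T$.

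Fix $\G$. Validity of $\phi$ in $\G_T$ is a Boolean function of the $2m$ bits that
describe $T$. Replacing quantifiers over actions by conjunctions and disjunctions
gives a circuit for it, of size polynomial in $m$ and of depth $d$ depending only
on $\phi$ and $n$. The number of edges $T\sub T'$ with $|T|=m$ and $|T'|=m+1$ is
$m\binom{2m}m\geq4^m\sqrt m/2$. By Boppana's bound, the function changes along a
uniformly chosen such edge with probability $O((\log m)^{d-1}/\sqrt m)$, uniformly
in $\G$. Averaging over $\G$ and applying Lemma~\ref{lem:full} gives the same bound
for $|\mu^\lin_{m+1}(\phi)-\mu^\lin_m(\phi)|$. \qed
\end{proof}

\end{document}
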